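# The Price of Hiding Rated Items in Matrix Factorization with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommender system with local differential privacy (LDP) can protect a user's ratings only, or her ratings together with the set of items she has rated. We study how many users the second guarantee costs when nothing is assumed about which items users rate. There are $m$ items, each user has $s$ ratings, and the goal is to predict a held-out rating as well as the best regularized rank-$d$ factorization does, up to an additive $\alpha$. Fix $s\ge3$, $d\ge2$, and sufficiently small accuracy and regularization parameters, and let $\epsilon\le1$. If only ratings are protected, $O(m/\epsilon^2)$ users suffice. If items are also protected, every protocol, however interactive, needs $\Omega(m^s/\epsilon^2)$ users. For even $s$ we match this bound with $m^{s+o(1)}/\epsilon^2$ users; for odd $s$ a gap of $m^{1+o(1)}$ remains. Both upper bounds use exhaustive search at the server. Hiding items is also costly at coarse accuracy. On bounded rating matrices of exact rank $d<s$, a polynomial-time protocol with $m^{2+o(1)}/\epsilon^2$ users attains mean squared error $d/s+\alpha$. For large $m$, no protocol with $m^{d/2}/\epsilon^2$ users can guarantee an error below $d/(4s)$, even on data that matrix factorization predicts almost perfectly. Our main algorithmic tool estimates an $N\times N$ matrix to constant accuracy in cut norm from $N^{2+o(1)}/\epsilon^2$ users.

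**Index Terms**—Local differential privacy, Matrix factorization, Recommender system, Sample complexity, Cut norm.

## 1 Introduction

A recommender learns from pairs of an item and a rating, and both halves of the pair are personal. The list of films that someone has watched can reveal as much as the scores she gave them. Local differential privacy lets each user randomize her data on her own device, so that she need not trust the recommender with either half.

Earlier local methods protected the ratings [16] or the items [21]. Shin, Kim, Shin and Xiao [22] asked for both at once, for a user's whole record and over all iterations of training. They proposed a private gradient method for matrix factorization and measured its prediction error by cross validation. They also argued that random projection makes its estimation error nearly logarithmic in the number $m$ of items. The question behind their work is whether items can be hidden without losing recommendation quality.

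For uniformly sampled items, the work of Banerjee, Hegde and Massoulié [4] suggests a moderate price. In their clustering model, with few ratings per user, hiding the items raises the number of users needed by non-adaptive protocols from about $m$ to about $m^2$. However, people choose items according to their tastes, which is the reason an item set is sensitive. Accordingly, [22] makes no assumption on the rating pattern.

This paper determines the price in that setting. Each user has $s$ ratings and the model has rank $d$. In the following summary $\epsilon\le1$, and $s$, $d$, the accuracy $\alpha$ and the regularization parameter are fixed as $m$ grows. Our contributions are as follows:

- **We show that hiding items raises the exponent of $m$ from at most 1 to at least $s$.**
  With ratings alone protected, $O(m/\epsilon^2)$ users suffice to compete with the best factorization (Theorem 1). With items also protected, $\Omega(m^s/\epsilon^2)$ users are necessary for all $s\ge3$ and $d\ge2$, once the accuracy and regularization parameters are small enough (Theorem 6). The bound allows unlimited interaction and communication, and any form of predictor.
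- **We match the lower bound for even $s$.**
  We give a protocol with $m^{2\lceil s/2\rceil+o(1)}/\epsilon^2$ users (Theorem 3). It rests on a new private estimator of a matrix in cut norm, which needs $N^{2+o(1)}$ users in dimension $N$ where a noisy histogram needs $N^3$ (Theorem 2). For odd $s$ we leave the exponent between $s$ and $s+1$.
- **We locate the error at which the cost explodes.**
  For bounded rating matrices of exact rank $d<s$ and any rating pattern, $m^{2+o(1)}/\epsilon^2$ users give error $d/s+\alpha$ in polynomial time (Theorem 4). The exponent 2 is optimal for any guarantee below the trivial error 1. Error below $d/(4s)$ needs more than $m^{d/2}/\epsilon^2$ users, even on data where the best factorization has almost no error (Theorem 5).

Section 2 gives definitions, and Section 3 describes the system and summarizes the bounds. Section 4 presents the protocols. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

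## 2 Preliminaries

### 2.1 Matrix Factorization

A user's *record* is a pair $(J,r)$, where $J=(j_1<\dots<j_s)$ lists her $s\ge2$ items and $r\in[-1,1]^s$ lists her ratings. A *population* is an arbitrary distribution $P$ over records. The $n$ users hold independent records from $P$.

A *predictor* $\psi$ sees $J$, a position $a\in[s]$, and the ratings $r_b$ for $b\ne a$. It may be randomized. Its error is
$$\mathrm{Err}(\psi)=\mathbb E(r_a-\psi)^2,$$
for a fresh record and a uniform position $a$. This is the leave-one-out form of cross validation. Clipping a prediction to $[-1,1]$ never increases the error, and a clipped predictor has error at most 4.

Let $V$ be an item profile matrix with rows $v_j\in[-1,1]^d$, and fix $\lambda\in(0,1]$. The matrix factorization predictor computes the user profile
$$\hat u=\arg\min_{u\in\mathbb R^d}\ \sum_{b\ne a}(r_b-u^Tv_{j_b})^2+\lambda\|u\|^2\tag{1}$$
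and predicts $\hat u^Tv_{j_a}$. We write $\mathrm{Err}(V)$ for its error and $\mathrm{OPT}=\min_V\mathrm{Err}(V)$.

We call a population *$\eta$-close to rank $d$* if there are item profiles in $\mathbb R^d$, and a profile $u$ for each user, such that
$$\max_{j\in[m]}|u^Tv_j|\le1\quad\text{and}\quad\mathbb E\,\frac1s\sum_{a=1}^s(r_a-u^Tv_{j_a})^2\le\eta^2 .$$
For $\eta=0$ we say that it has *exact rank $d$*. Smaller ranks are included. The items that a user rates may depend on $u$ in any way.

### 2.2 Differential Privacy

The server and the users may exchange any number of messages. A user's messages depend on her record, her private coins and the conversation so far. The *transcript* contains all messages and the server's coins.

***Definition 1.*** A protocol satisfies $\epsilon$-LDP if replacing one user's record by any other record changes the probability of every set of transcripts by a factor of at most $e^\epsilon$. It satisfies *rating-only* $\epsilon$-LDP if this holds for replacements that keep $J$ unchanged.

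The first notion is the per-user guarantee of [22].

### 2.3 Standard Tools

For a matrix $X$, let $\|X\|_1=\sum_{j,l}|X_{jl}|$. We use the cut norm in the form
$$\|X\|_\square=\max\{z^TXx:\ \|z\|_\infty\le1,\ \|x\|_\infty\le1\}.$$
Besides standard concentration inequalities, we need three facts.

- *Grothendieck's inequality* [1]. If $K\succeq0$ and all $K_{jj}\le1$, then $|\langle X,K\rangle|\le2\|X\|_\square$.
- *Exponential weights* [6]. With $W$ experts, gains in $[-1,1]$ and learning rate $\delta$, the regret after $k$ steps is at most $(\ln W)/\delta+k\delta/2$.
- *John's theorem* [3]. A symmetric convex body in $\mathbb R^d$ has an invertible linear image that contains the unit ball and lies in the ball of radius $\sqrt d$.

## 3 System Overview

The server is untrusted. It trains a predictor from the transcript and publishes it, and each user evaluates the predictor on her own device.

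***Definition 2.*** For $\alpha\in(0,1]$, a protocol is *$\alpha$-competitive* if its output $\psi$ satisfies $\mathbb E\,\mathrm{Err}(\psi)\le\mathrm{OPT}+\alpha$ for every population.

The output need not be a factorization, which only strengthens the lower bounds. Table 1 summarizes the results. Our upper bounds assume $\epsilon\le1$, and their privacy holds whatever queries the server sends.

TABLE 1. Number of users, times $\epsilon^2$, for fixed $s,d,\lambda,\alpha$ and $\epsilon\le1$

| Protected | Goal | Sufficient | Necessary |
|---|---|---|---|
| Ratings | $\alpha$-competitive | $O(m)$ | |
| Items and ratings | $\alpha$-competitive ($s\ge3$, $d\ge2$, small $\alpha,\lambda$) | $m^{2\lceil s/2\rceil+o(1)}$ | $\Omega(m^s)$ |
| Items and ratings | Error $d/s+\alpha<1$ at exact rank $d$ | $m^{2+o(1)}$ | $\Omega(m^2)$ |
| Items and ratings | Error below $d/(4s)$ at exact rank $d<s$, given $\mathrm{OPT}\le4\lambda d^2$ | | more than $m^{d/2}$ |

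## 4 Differentially Private Matrix Factorization

### 4.1 A Simple Solution for Protecting Ratings

We first reduce the problem to comparing finitely many item profile matrices.

***Lemma 1.*** There are a number $\Lambda=(sd/\lambda)^{O(1)}$, $\Lambda\ge1$, and functions $Q_{ab}$ with $|Q_{ab}|\le\Lambda$ such that
$$\mathrm{Err}(V)=\sum_{a,b=1}^s\mathbb E\big[r_ar_b\,Q_{ab}(v_{j_1},\dots,v_{j_s})\big].\tag{2}$$
There is also a grid $G\subset[-1,1]^d$ with $|G|\le(5\Lambda/\alpha)^d$ and the following property. Suppose that, with probability at least $1-\alpha/16$, a protocol estimates $\mathrm{Err}(V)$ within $\alpha/4$ for all $V\in G^m$. Then choosing the $V$ with the least estimate and clipping its predictions is $\alpha$-competitive.

*Proof.* The prediction from (1) equals
$$v_{j_a}^T\Big(\lambda I+\sum_{b\ne a}v_{j_b}v_{j_b}^T\Big)^{-1}\sum_{b\ne a}v_{j_b}r_b .$$
It is linear in $r$, which gives (2). The inverse has operator norm at most $1/\lambda$, so the $Q_{ab}$ and their partial derivatives are bounded by a polynomial in $s$, $d$ and $1/\lambda$. We may therefore choose $\Lambda$ so that $\mathrm{Err}$ is also $\Lambda$-Lipschitz in the maximum norm of $V$.

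Let $G$ have covering radius $\alpha/(4\Lambda)$ in the maximum norm. Rounding to $G$ costs $\alpha/4$, estimation costs $\alpha/2$, and failure costs at most $4\cdot\alpha/16$. $\square$

***Theorem 1.*** There is a non-interactive, $\alpha$-competitive protocol that satisfies rating-only $\epsilon$-LDP and uses $m\,(sd/(\lambda\alpha))^{O(1)}/\epsilon^2$ users.

*Proof.* Let $\tau=\tanh(\epsilon/2)$. Each user sends $J$, a uniform pair $(a,b)\in[s]^2$, and a random sign $B$ with mean $\tau r_ar_b$. This is randomized response [25]. Each sign has probability between $(1-\tau)/2$ and $(1+\tau)/2$, and the ratio of these numbers is $e^\epsilon$.

By (2), the variable $s^2BQ_{ab}(v_{j_1},\dots,v_{j_s})/\tau$ has mean $\mathrm{Err}(V)$, and it is bounded by $s^2\Lambda/\tau$. Hoeffding's inequality and a union bound over $G^m$ give the hypothesis of Lemma 1 with
$$n=O\big(s^4\Lambda^2(m\ln|G|+\ln(2/\alpha))/(\alpha\epsilon)^2\big).\qquad\square$$

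To hide $J$ as well, each user could add noise to every cell of a histogram indexed by $[m]^s$. The union bound over $G^m$ then calls for $m^{s+1}$ users. The next two subsections save the last factor of $m$ when $s$ is even.

### 4.2 Estimating a Matrix in Cut Norm

Suppose that user $i$ holds a symmetric $N\times N$ matrix $X_i$ with $\|X_i\|_1\le1$, and let $T=n^{-1}\sum_iX_i$. We want an estimate $\hat T$ with small $\|T-\hat T\|_\square$.

If $\hat T$ is inaccurate, some pair of bounded vectors detects this, and exponential weights can then improve $\hat T$. The difficulty is to find the pair. Users can privately multiply $T$ by a vector only with noise proportional to the vector's largest entry. Ordinary power iteration may concentrate on a few coordinates, and the noise then overwhelms all the others.

We therefore clip the iterate after every step. If many coordinates are clipped, they give the required pair. If few are clipped, the iteration is so sensitive to its starting point that it could not stay bounded. Lemma 2 makes this precise.

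For $N\ge2$ and $\gamma\in(0,1/2]$, let $\beta=\gamma/8$, and let $L$ be the least even integer that is at least $\sqrt{\ln N/\ln(1/\beta)}$. Set
$$\theta=\beta(4N)^{-1/L},\qquad\rho=\frac{\beta^L}{2L},\qquad\delta=2\rho\theta,$$
$$k=\Big\lfloor\frac{2\ln(2N^2)}{\delta^2}\Big\rfloor+1,\qquad H=\Big\lceil\frac{6\ln(3k/\gamma)}{\beta^L}\Big\rceil,\qquad q=1+kHL .$$
Let $\mathcal E$ consist of the matrices $\pm(e_je_l^T+e_le_j^T)/2$ for $j,l\in[N]$. Its convex hull contains $T$. In Algorithm 1, "plus noise" means adding independent Laplace noise of scale $2q/\epsilon$ to each coordinate. Each user answers at most $q$ queries.

**Algorithm 1** Private Cut Norm Estimation

**input:** Accuracy $\gamma$ and privacy parameter $\epsilon$
**output:** Estimate $\hat T$

1. Each user sends the vector of $\ell_1$ norms of the rows of $X_i$, plus noise. Let $\hat\mu$ be the average.
2. Give equal weights to the elements of $\mathcal E$.
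3. **for** each of $k$ phases **do**
   - Let $\hat T$ be the weighted average of $\mathcal E$, and let $\nu_j=\max(\hat\mu_j,0)+1/N+\sum_l|\hat T_{jl}|$.
   - Run $H$ independent *trials*. A trial draws $x_0$ uniformly from $[-1,1]^N$ and does the following for $\ell=1,\dots,L$:
     - Each user sends $X_ix_{\ell-1}$ plus noise. Let $\bar y$ be the average.
     - Set $y_\ell=\mathrm{diag}(\nu)^{-1}(\bar y-\hat Tx_{\ell-1})$ and $Z_\ell=\{j:|(y_\ell)_j|\ge\theta\}$.
     - Let $x_\ell$ be $y_\ell/\theta$ with each coordinate clipped to $[-1,1]$.
     - Call this step a *hit* if $\sum_{j\in Z_\ell}\nu_j\ge4\rho$.
   - **if** no trial has a hit **then return** $\hat T$.
   - Take one hit. Let $z$ equal $\mathrm{sign}(y_\ell)$ on $Z_\ell$ and 0 elsewhere.
   - Multiply the weight of each $E\in\mathcal E$ by $\exp(\delta\,z^TEx_{\ell-1})$.
4. **return** $\hat T$.

***Lemma 2.*** Fix the history before a phase, and let $R=T-\hat T$. Suppose that $\sum_l|R_{jl}|\le\nu_j$ for all $j$, that $\sum_j\nu_j\le4$, and that $\|R\|_\square>\gamma/2$. Then each trial has a hit with probability at least $\beta^L/6$.

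*Proof.* Let $A=\mathrm{diag}(\nu)^{-1}R$, and use the inner product $\langle x,z\rangle=\frac14\sum_j\nu_jx_jz_j$. Then $A$ is self-adjoint and $\|Ax\|_\infty\le\|x\|_\infty$. Every vector in $[-1,1]^N$ has norm at most 1.

Since $\langle z,Ax\rangle=z^TRx/4$, there is a $w\in[-1,1]^N$ with $\langle Aw,Aw\rangle\ge\beta^2$. The spectral measure of $A$ at $w$ has total mass at most 1. As $L$ is even, Hölder's inequality gives
$$\langle w,A^Lw\rangle\ge\beta^L.\tag{3}$$

In a trial, $y_\ell=Ax_{\ell-1}+\xi_\ell$, where the noise vectors $\xi_\ell$ have densities and are independent of each other and of $x_0$. Let $D_\ell$ be the diagonal matrix with entries 0 on $Z_\ell$ and 1 elsewhere. Define
$$Y=\langle w,\ D_LA\cdots D_1A\,w\rangle .$$
We bound $\mathbb EY$ from both sides.

For the upper bound, fix the noise and regard $\varphi=\langle w,x_L\rangle$ as a function of $x_0$. It is Lipschitz, and $|\varphi|\le1$. Almost surely no coordinate of any $y_\ell$ equals $\pm\theta$, and then the derivative of $\varphi$ in the direction $w$ is $\theta^{-L}Y$. Integrating $\partial_j\varphi$ over the $j$th coordinate of $x_0$ shows that $|\mathbb E\,\partial_j\varphi|\le1$. Summing over $j$ gives
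$$\mathbb EY\le N\theta^L=\beta^L/4.\tag{4}$$

For the lower bound, note first that $Y\ge-1$ always. We also have the telescoping identity
$$A^L-D_LA\cdots D_1A=\sum_{\ell=1}^LA^{L-\ell}(I-D_\ell)A\,(D_{\ell-1}A\cdots D_1A).$$
The $\ell$th term contributes $\langle A^{L-\ell}w,(I-D_\ell)w'\rangle$ for some $w'\in[-1,1]^N$. This is at most $\frac14\sum_{j\in Z_\ell}\nu_j$ in absolute value. If the trial has no hit, (3) therefore gives $Y\ge\beta^L-L\rho=\beta^L/2$.

Let $p$ be the probability that the trial has a hit. By (4), $(1-p)\beta^L/2-p\le\beta^L/4$. Hence $p\ge\beta^L/6$. $\square$

***Theorem 2.*** Algorithm 1 satisfies $\epsilon$-LDP. Let $\Gamma=\gamma^{-1}\exp\sqrt{\ln N\,\ln(1/\gamma)}$. There is an absolute constant $C$ such that, if the $X_i$ are independent copies of $X$ and $n\ge N^2\Gamma^C/\epsilon^2$, then
$$\|\hat T-\mathbb EX\|_\square\le\gamma$$
with probability at least $1-\gamma$.

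*Proof.* Before noise is added, every reply has $\ell_1$ norm at most 1. Each reply thus satisfies $\epsilon/q$-LDP, and privacy follows by composition.

By the choice of $L$, each of $1/\theta$, $1/\rho$, $k$, $H$, $q$ and $\ln N$ is at most $\Gamma^{O(1)}$. For large enough $C$, Bernstein's inequality shows the following with probability at least $1-\gamma/3$: every coordinate of the averaged noise, in all $q$ queries, is at most $\theta/(2N)$ in absolute value. Call this event $F$.

The bound on the first query alone implies $\sum_l|R_{jl}|\le\nu_j$ and $\sum_j\nu_j\le4$ in every phase. Indeed, the true average row norms dominate those of $T$ and sum to at most 1, and $\|\hat T\|_1\le1$. By Lemma 2, the probability that this bound holds and that some phase with $\|R\|_\square>\gamma/2$ has no hit is at most $k\exp(-H\beta^L/6)\le\gamma/3$.

On $F$ we have $\|\xi_\ell\|_\infty\le\theta/2$, because $\nu_j\ge1/N$. Every hit then satisfies
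$$z^T(T-\hat T)x_{\ell-1}=\sum_{j\in Z_\ell}\nu_jz_j(Ax_{\ell-1})_j\ge4\rho\cdot\frac\theta2=\delta .$$
After $k'$ updates, the regret bound gives $k'\delta\le\ln(2N^2)/\delta+k'\delta/2$, so $k'<k$. The algorithm therefore returns from a phase with no hit. Outside the two failure events, $\|T-\hat T\|_\square\le\gamma/2$.

Finally, Hoeffding's inequality and a union bound over the $4^N$ pairs of sign vectors give $\|T-\mathbb EX\|_\square\le\gamma/2$ with probability at least $1-\gamma/3$. $\square$

For fixed $\gamma$, Theorem 2 uses $N^2e^{O(\sqrt{\ln N})}/\epsilon^2$ users. It needs no spectral gap, incoherence or bound on the degrees.

### 4.3 Protecting Items and Ratings

***Theorem 3.*** Fix $s$, $d$, $\lambda$ and $\alpha$. There is an $\alpha$-competitive $\epsilon$-LDP protocol that uses
$$m^{2\lceil s/2\rceil}\,e^{O(\sqrt{\ln m})}/\epsilon^2$$
users. The implied constant depends on the fixed parameters.

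*Proof.* Let $h=\lceil s/2\rceil$. Split $J$ into its first $h$ items $J'$ and its remaining items $J''$. Index matrices by the disjoint union of $[m]^h$ and $[m]^{s-h}$, which has size $N\le2m^h$. For each pair $(a,b)\in[s]^2$, a separate group of users runs Algorithm 1 on
$$X^{ab}=\tfrac12r_ar_b\,(e_{J'}e_{J''}^T+e_{J''}e_{J'}^T),\qquad\gamma=\frac{\alpha}{16s^2|G|^h\Lambda}.$$

Fix $V\in G^m$ and $g\in G^h$. Let $z_g$ be the indicator of the tuples $J'\in[m]^h$ whose profiles under $V$ equal $g$. Let $x_g^{ab}$ have entry $Q_{ab}(g,V_{J''})$ at each $J''\in[m]^{s-h}$, where $V_{J''}$ lists the profiles of $J''$. Both vectors vanish elsewhere. By (2),
$$\mathrm{Err}(V)=2\sum_{a,b}\sum_{g\in G^h}z_g^T\,(\mathbb EX^{ab})\,x_g^{ab}.$$

Replace each $\mathbb EX^{ab}$ by its estimate. With probability at least $1-s^2\gamma\ge1-\alpha/16$, the result is within $2s^2|G|^h\Lambda\gamma\le\alpha/4$ of $\mathrm{Err}(V)$ for all $V\in G^m$ simultaneously. Lemma 1 and Theorem 2 complete the proof. $\square$

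The protocols of Theorems 1 and 3 end with a search over $G^m$. They bound the number of users, and we make no claim of computational efficiency for them.

### 4.4 Fewer Users via Convex Relaxation

If we accept an additional error of order $d/s$, the exponent no longer depends on $s$ or $d$. The idea is to learn the Gram matrix of the item profiles without restricting its rank.

***Theorem 4.*** Let $d\le s$ and $\eta\in[0,1]$. There is a polynomial-time $\epsilon$-LDP protocol that uses
$$m^2\,(s/\alpha)^{O(1)}\exp\!\big(O(\sqrt{\ln m\,\ln(s/\alpha)})\big)/\epsilon^2$$
users and has the following guarantee. For every population that is $\eta$-close to rank $d$,
$$\mathbb E\,\mathrm{Err}(\psi)\le\big(\eta+\sqrt{d/s}\big)^2+\alpha .$$
The implied constants are absolute.

*Proof.* Let $\mu=\eta\sqrt{s/d}+\alpha/4$, and let $\mathcal K=\{K\in\mathbb R^{m\times m}:K\succeq0,\ K_{jj}\le1\text{ for all }j\}$. Write $K_J$ for the submatrix on $J$. Define the convex function
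$$f(K)=\frac1s\,\mathbb E\,r^T(K_J+\mu I)^{-1}r .$$

*Prediction.* Given $K$ and the held-out position $a$, choose a size uniformly from $\{0,\dots,s-1\}$, and a uniform set $B$ of that many other positions. Predict
$$(K_J)_{a,B}\big((K_J)_{B,B}+\mu I\big)^{-1}r_B .$$
This has the same error as predicting a uniformly chosen entry of a random ordering of the record from the entries before it.

For any ordering, the Cholesky decomposition writes $r^T(K_J+\mu I)^{-1}r$ as the sum of the $s$ squared sequential prediction errors, each divided by a Schur complement. Every such complement lies in $(0,1+\mu]$. Hence the predictor has error at most $(1+\mu)f(K)$.

*Comparison with rank $d$.* Restrict to the span of the item profiles, and apply John's theorem to $\{u:\max_j|u^Tv_j|\le1\}$. After a change of basis, $\|v_j\|\le1$ for all items and $\|u\|^2\le d$ for all users. Then $VV^T\in\mathcal K$. The ridge identity
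$$\mu\,r^T(V_JV_J^T+\mu I)^{-1}r=\min_u\big(\|r-V_Ju\|^2+\mu\|u\|^2\big)$$
shows that $f^*=\min_{\mathcal K}f\le\eta^2/\mu+d/s$. By the choice of $\mu$,
$$(1+\mu)f^*\le\big(\eta+\sqrt{d/s}\big)^2+\alpha/4.\tag{5}$$

*Optimization.* We use the Frank–Wolfe method [17], starting from $K=0$, where $f(0)\le1/\mu$. In each step a fresh group of users computes $w=(K_J+\mu I)^{-1}r$, extended by zeros to $\mathbb R^m$, and runs Algorithm 1 on $X=\mu^2ww^T/s^2$. Since $\|w\|\le\sqrt s/\mu$, we have $\|X\|_1\le1$. Also $\nabla f(K)=-(s/\mu^2)\mathbb EX$.

The server finds $K'\in\mathcal K$ maximizing $\langle\hat T,K'\rangle$ and moves to $(1-\omega)K+\omega K'$. If $\|\hat T-\mathbb EX\|_\square\le\gamma$, Grothendieck's inequality shows that $K'$ minimizes $\langle\nabla f(K),\cdot\rangle$ over $\mathcal K$ within $4\gamma s/\mu^2$. Since $(K'-K)_J$ has operator norm at most $s$, the second derivative of $f$ along the segment is at most $2s^2/\mu^3$. Consequently,
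$$f(K_{\rm new})-f^*\le(1-\omega)(f(K)-f^*)+4\omega\gamma s/\mu^2+\omega^2s^2/\mu^3 .$$
After $k_0$ steps the gap is at most
$$e^{-\omega k_0}/\mu+4\gamma s/\mu^2+\omega s^2/\mu^3 .$$

We have $\alpha/4\le\mu\le\sqrt s+1$. We may therefore choose $1/\omega$, $k_0$ and $1/\gamma$, all at most $(s/\alpha)^{O(1)}$, so that the gap is at most $\alpha/(2(1+\mu))$ and $k_0\gamma\le\alpha/16$. Clip the predictions, so that failure costs at most $\alpha/4$. Together with (5), this gives the error bound. Theorem 2 with $N=m$ gives the number of users.

Each step solves one semidefinite program. Solving it to additive accuracy $\gamma$ takes polynomial time and changes only the constants. $\square$

## 5 Lower Bounds

### 5.1 What the Server Can Learn

Throughout this section, $m\ge s$, $M=\lfloor m/s\rfloor$, and $\epsilon>0$ is arbitrary. Our populations have at most $s$ *categories*, each offering $M$ choices. Choice $c$ in category $a$ carries a secret sign $\sigma_{a,c}$.

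A user picks $c_a\in[M]$ uniformly and independently in each category, and these choices determine her items. We abbreviate $\sigma_{a,c_a}$ to $\sigma_a$. Unused items have profile zero. The distribution of the item set never depends on the secret.

Let $P_0$ be a finitely supported population in which $r$ is independent of the choices $c$. We say that a family $(P_\sigma)$ has *order $t$* if
$$\frac{dP_\sigma}{dP_0}=1+\sum_{A\in\mathcal A}\chi_A(r)\prod_{a\in A}\sigma_a,\tag{6}$$
where each $A\in\mathcal A$ is a set of at least $t\ge1$ categories and the functions $\chi_A$ are orthonormal under $P_0$.

Let $\mathcal B$ be an event determined by what the predictor sees. We call it *blind* if it has the same probability under all $P_\sigma$ and the following holds for uniformly random $\sigma$: on $\mathcal B$, the held-out rating is a uniform sign given what the predictor sees. Define
$$\Delta_t=\sqrt{\frac{n\,e^\epsilon(e^\epsilon-1)^2}{2M^t}} .$$
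For $\epsilon\le1$ we have $\Delta_t^2\le5n\epsilon^2/M^t$.

***Lemma 3.*** Consider a family of order $t$ with a blind event of probability $p$. For every $\epsilon$-LDP protocol, the expected error under $P_\sigma$, averaged over uniform $\sigma$, is at least $p(1-4\Delta_t)$.

*Proof.* Let $\Pi_\sigma$ and $\Pi_0$ be the laws of the transcript. The likelihood of a transcript is a product of one factor for the server and one factor for each user. The factor $f_i$ of user $i$ depends only on the transcript and her own record. Normalize it so that $\mathbb E_{P_0}f_i=1$. Privacy then gives $e^{-\epsilon}\le f_i\le e^\epsilon$.

Put $\ell_i=\mathbb E_{P_\sigma}f_i$, a function of the transcript and $\sigma$. Then $d\Pi_\sigma/d\Pi_0=\prod_i\ell_i$. Moreover, $\ell_i$ is itself the likelihood ratio for the experiment in which only user $i$ draws from $P_\sigma$. Thus $\mathbb E_{\Pi_0}\ell_i=1$. Using $\ln\ell\ge1-1/\ell$ and $\ell_i\ge e^{-\epsilon}$, we get
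$$\mathrm{KL}(\Pi_0\|\Pi_\sigma)=\sum_i\mathbb E_{\Pi_0}[\ell_i-1-\ln\ell_i]\le e^\epsilon\sum_i\mathbb E_{\Pi_0}(\ell_i-1)^2.\tag{7}$$

The law $\Pi_0$ does not depend on $\sigma$, so we may fix the transcript and average over $\sigma$. Let $\phi_A(c_A)=\mathbb E_{P_0}[(f_i-1)\chi_A\mid c_A]$. By (6),
$$\ell_i-1=\sum_{A\in\mathcal A}M^{-|A|}\sum_{c_A}\phi_A(c_A)\prod_{a\in A}\sigma_{a,c_a}.$$
The monomials are distinct and hence orthonormal. By Jensen's inequality, followed by Bessel's inequality conditionally on $c$,
$$\mathbb E_\sigma(\ell_i-1)^2=\sum_AM^{-|A|}\,\mathbb E_{P_0}\phi_A^2\le M^{-t}\,\mathbb E_{P_0}(f_i-1)^2\le\frac{(e^\epsilon-1)^2}{M^t}.$$
With (7) and Pinsker's inequality, this gives $\mathbb E_\sigma\mathrm{TV}(\Pi_\sigma,\Pi_0)\le\Delta_t$.

We may assume $|\psi|\le1$. On the blind event, $(r_a-\psi)^2\ge1-2r_a\psi$. For fixed $\sigma$ and transcript, $\mathbb E[1_{\mathcal B}r_a\psi]$ lies in $[-p,p]$. Drawing the transcript from $\Pi_0$ instead of $\Pi_\sigma$ therefore changes its overall mean by at most $2p\Delta_t$. After this change the trained predictor is independent of $\sigma$, and blindness makes the mean zero. $\square$

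### 5.2 Data of Exact Rank $d$

A single linear relation among $d+1$ item profiles can encode the product of many signs. A user who knows the profiles can exploit this relation, but a private protocol cannot discover it.

***Theorem 5.*** Consider any $\epsilon$-LDP protocol with $n$ users.

(i) There is a population of exact rank 1 on which its expected error is at least $1-4\Delta_2$.

(ii) Let $s\ge d+1$, let $g$ be odd with $1\le g\le d$, and put $t=d+2-g$. There is a population of exact rank $d$ with $\mathrm{OPT}\le4\lambda d^2$ on which its expected error is at least
$$\frac{g+3}{2s}\,(1-4\Delta_t).$$

*Proof.* (i) Use $s$ categories of $M$ items, and let the profile of each item be its sign. A user has a uniform profile $u\in\{\pm1\}$, so $r_a=u\sigma_a$. If $P_0$ has independent uniform ratings in $\{\pm1\}$, then
$$\frac{dP_\sigma}{dP_0}=\sum_{|A|\text{ even}}\ \prod_{a\in A}r_a\sigma_a .$$
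This family has order 2, and every position is blind. Apply Lemma 3 with $p=1$.

(ii) Write a user profile as $(u_1,\dots,u_g,w_1,\dots,w_{t-2})\in\mathbb R^d$, and put $w_0=u_1+\dots+u_g$. We describe each item by its rating, which is a linear form in the user profile. There are $t$ categories.

- A choice with sign $\sigma$ in category 1 is a *block* of $g$ items, with ratings $\sigma u_1,\dots,\sigma u_g$.
- For $1\le b\le t-2$, a choice with sign $\sigma$ in category $b+1$ is one item, with rating $(w_{b-1}-\sigma w_b)/2$.
- A choice with sign $\sigma$ in category $t$ is one item, with rating $\sigma w_{t-2}$.

The choices give each user $d+1$ items. She also rates $s-d-1$ fixed items of profile zero. At most $Ms\le m$ items are used, and all item profiles lie in $[-1,1]^d$.

The user draws $(r_1,\dots,r_g)$ uniformly among the sign vectors whose sum $z$ is $1$ or $-1$. Her profile is
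$$u_a=\sigma_1r_a,\qquad w_b=\sigma_{b+1}w_{b-1}.$$
All its coordinates are signs, as is $w_0=\sigma_1z$. Her rating of every item in the catalog therefore lies in $\{0,\pm1\}$, and the population has exact rank $d$.

Her observed ratings are $r_1,\dots,r_g$ on the block, zero in categories $2,\dots,t-1$, and
$$r_{\rm end}=z\,\sigma_1\cdots\sigma_t$$
in category $t$. Let $P_0$ replace $r_{\rm end}$ by an independent uniform sign. Then $dP_\sigma/dP_0=1+z\,r_{\rm end}\,\sigma_1\cdots\sigma_t$, so the family has order $t$.

Let $\mathcal B$ be the event that the held-out rating is $r_{\rm end}$, or is a block rating such that the other block ratings sum to zero. In the second case the held-out rating equals $z=r_{\rm end}\,\sigma_1\cdots\sigma_t$. For uniform $\sigma$, the product $\sigma_1\cdots\sigma_t$ is a uniform sign independent of the choices and the block ratings. Hence $z$ and $r_{\rm end}$ are independent uniform signs given the choices and, in the second case, the other block ratings. So $\mathcal B$ is blind.

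Exactly $(g+1)/2$ block ratings equal $z$. Thus $\mathcal B$ has probability $(g+3)/(2s)$, and Lemma 3 gives the error bound for some $\sigma$.

It remains to bound OPT. The signed sum of the block forms is $w_0$. Substituting the forms of categories $2,\dots,t$ in turn gives a linear relation among the user's $d+1$ item profiles, with every coefficient in $\{\pm1,\pm2\}$. Each of these profiles is therefore a combination of the other $d$, with coefficients of squared norm at most $4d$.

The true user profile has squared norm $d$ and fits all ratings. So the residuals of the solution of (1) have squared norm at most $\lambda d$. By the Cauchy–Schwarz inequality, the squared prediction error is at most $4\lambda d^2$. Items of profile zero are predicted exactly. $\square$

Fix $s>d$ and let $\epsilon\le1$. Part (i) shows that the exponent 2 in Theorem 4 is optimal for any guarantee below 1. Two choices of $g$ in part (ii) are of particular interest.

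- With $g=1$, the error is at least $2/s-o(1)$ unless $n=\Omega(m^{d+1}/\epsilon^2)$.
- With an odd $g\in[d/2-1,\,d/2+1]$, we have $t\ge d/2+1$ and $(g+3)/(2s)>d/(4s)$. For large $m$, every protocol with $n\le m^{d/2}/\epsilon^2$ then has worst-case error above $d/(4s)$. This is within a factor of four of the guarantee of Theorem 4.

For a numerical illustration, take the MovieLens dimensions of [22], $m=26{,}744$ and $d=15$, with $s=16$, $\epsilon=1$, $\lambda=10^{-8}$ and $g=7$. Every protocol with at most $10^{28}$ users has error at least $0.29$ on some population with $\mathrm{OPT}<10^{-5}$. This is a constructed population, and the example says nothing about the MovieLens data itself.

### 5.3 The Exponent $s$ at Every Rank $d\ge2$

Theorem 5 gives the exponent $s$ when $d\ge s-1$. At finer accuracy, rank 2 is already enough.

***Theorem 6.*** Let $s\ge3$, $d\ge2$, and $\kappa_s=2^{3-s}/((s-1)(s-2))$. There is a $\lambda_s>0$ such that, for $\lambda\le\lambda_s$ and $\alpha\le\kappa_s^2/(4s)$, every $\alpha$-competitive $\epsilon$-LDP protocol needs
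$$n\ge\frac{\kappa_s^4\,\lfloor m/s\rfloor^s}{512\,e^\epsilon(e^\epsilon-1)^2}.$$

*Proof.* Use $s$ categories of $M$ items. Let $r_1$ be a uniform sign, let $r_2=-r_1\sigma_1\cdots\sigma_s$, and let all other ratings be zero. Relative to independent uniform signs $r_1,r_2$, the density is $1-r_1r_2\sigma_1\cdots\sigma_s$. The family has order $s$, and positions 1 and 2 are blind. By Lemma 3, the protocol's error, averaged over $\sigma$, is at least $(2/s)(1-4\Delta_s)$.

We now give a factorization that does better. Write $\kappa=\kappa_s$. An item with sign $\sigma$ receives the following profile, padded with zeros if $d>2$:

| Category | 1 | 2 | 3 | $a\ge4$ |
|---|---|---|---|---|
| Profile | $(\sigma,0)$ | $(0,\sigma)$ | $\sqrt\lambda\,(1,\kappa\sigma)$ | $\sqrt\lambda\,((1-\sigma)/2,\,0)$ |

Let $b$ count the categories $a\ge4$ with $\sigma_a=-1$. For uniform secret signs, $b$ is binomial with parameters $s-3$ and $1/2$. The zero ratings and the regularizer together contribute
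$$\lambda\big[(2+b)u_1^2+2\kappa\sigma_3u_1u_2+(1+\kappa^2)u_2^2\big]$$
to (1). We compute the limiting errors as $\lambda\to0$.

If position 1 is held out, then $\hat u_2\to\sigma_2r_2$ and $\hat u_1=-\kappa\sigma_3\hat u_2/(2+b)$. The prediction $\sigma_1\hat u_1$ tends to $r_1\kappa(-1)^b/(2+b)$. Since
$$\mathbb E\,\frac{(-1)^b}{2+b}=\int_0^1x\Big(\frac{1-x}2\Big)^{s-3}dx=\kappa,$$
the limiting mean squared error is at most $1-2\kappa^2+\kappa^2/4$.

If position 2 is held out, the same calculation gives the limiting prediction $r_2\kappa(-1)^b/(1+\kappa^2)$. Since $\mathbb E(-1)^b\ge0$, the limiting error is at most $1+\kappa^2$.

If another position is held out, then $\hat u\to(\sigma_1r_1,\sigma_2r_2)$. The prediction is $O(\sqrt\lambda)$ and the true rating is zero, so the error tends to zero.

The limiting errors sum to at most $2-3\kappa^2/4$. Only finitely many sign patterns occur, and they do not depend on $m$. Hence there is a $\lambda_s>0$ such that $\mathbb E_\sigma\mathrm{OPT}\le(2-\kappa^2/2)/s$ for all $\lambda\le\lambda_s$.

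An $\alpha$-competitive protocol must therefore satisfy
$$\frac2s(1-4\Delta_s)\le\frac{2-\kappa^2/2}{s}+\frac{\kappa^2}{4s}.$$
This gives $\Delta_s\ge\kappa^2/32$, which is the stated bound. $\square$

***Corollary 1.*** Fix an even $s\ge4$, and fix $d$, $\lambda$ and $\alpha$ as in Theorem 6. For $\epsilon\le1$, the least number of users of an $\alpha$-competitive protocol is $m^{s+o(1)}/\epsilon^2$ under $\epsilon$-LDP, and it is $O(m/\epsilon^2)$ under rating-only $\epsilon$-LDP.

*Proof.* Combine Theorems 1, 3 and 6. $\square$

## 6 Related Work

Shin et al. [22] formulated the privacy requirement studied here. Their Corollary 2 bounds the distance between private and non-private iterates by a quantity that is polylogarithmic in $m$ for their choice of projection dimension. Its proof applies the Johnson–Lindenstrauss lemma to a vector that depends on the projection, and so loses the part of the gradient in the projection's kernel. Independently of that step, Theorem 5 shows that no protocol has a nontrivial worst-case prediction guarantee with a number of users polylogarithmic in $m$, for fixed $s$ and $\epsilon$.

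The closest earlier bounds that we know of are those of Banerjee et al. [4], for item clustering with uniformly sampled items. For constant $\epsilon$, they prove that non-adaptive protocols need $\Omega(m^2/s)$ users when $s=o(m^{1/3})$. They match this up to a logarithm under separation conditions, and give an $\Omega(m\log m)$ bound for adaptive protocols. They also show that $O(m\log m)$ users suffice, under non-degeneracy conditions, when only ratings are private. Our bounds concern arbitrary rating patterns and unrestricted interaction. Jain et al. [18] and Chien et al. [7] study user-level private matrix completion with a trusted server.

Kasiviswanathan et al. [20] related local privacy to statistical queries and showed that parities are hard to learn. Lemma 3 is an LDP counterpart of the statistical query bounds of Feldman, Perkins and Vempala [11] for planted constraint satisfaction. Its first step is the user-by-user comparison used for interactive protocols in [5], [9], [19]. Our contribution there is to place such constraints inside matrix factorization. The chain in Theorem 5 is related to Valiant's simulation of products by determinants [24]. Hardt et al. [13] prove computational hardness for matrix completion, whereas our bounds hold with unlimited computation. Dagan and Feldman [8] prove exponential lower bounds for non-interactive LDP learning.

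The outer loop of Algorithm 1 is private multiplicative weights [15]. Gupta, Roth and Ullman [12] combined such iterations with a search for violated cuts in the trusted-server model. Edmonds, Nikolov and Ullman [10] characterize non-interactive LDP query release. Our inner loop is a clipped relative of the noisy power method [14]; to our knowledge, its analysis in Lemma 2 is new. Theorem 4 uses the max-norm relaxation [23], the convexity of ridge regression in its kernel [2], and the sequential identity for kernel ridge regression [26].

## 7 Conclusion

For arbitrary rating patterns, protecting a user's items is much more expensive than protecting her ratings. At sufficiently fine fixed accuracy and small regularization, with $s\ge3$ and $d\ge2$, it raises the number of users from $O(m)$ to $\Omega(m^s)$. The exponent $s$ is exact when $s$ is even. On data of exact rank $d$, $m^{2+o(1)}$ users suffice if a mean squared error of about $d/s$ is acceptable.

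We have not determined the exponent for odd $s$, where it lies between $s$ and $s+1$. Our lower bounds use constructed populations, and it remains to identify the properties of real rating patterns that rule them out.
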